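\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\Ac{{\cal A}}
\def\Bc{{\cal B}}
\def\Mc{{\cal M}}
\def\Pc{{\cal P}}
\def\Rc{{\cal R}}
\def\Sc{{\cal S}}
\def\E{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{\huge Adaptive Routing under a Deadline:\\
The Price of End-to-End Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long it takes to learn the route that is most likely to meet a
deadline of $D$ slots when only end-to-end delays are observed. The network is
acyclic, and its $m$ links have independent integer delays with unknown
distributions. Mean delays can be interpolated from a few basis paths at a
cost polynomial in $m$. We show that for on-time probabilities the cost is
governed by $\Lambda=D^{2/3}\log^{1/3}m$. We give a policy with regret
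$e^{O(\Lambda)}m^{O(1)}\sqrt T\log^4T$ over $T$ transmissions, and with regret
logarithmic in $T$ when the best path is unique. No tail or moment condition
is needed. Conversely, for $D\le m\le e^{aD}$ with $a$ a small constant, there
are networks on which every policy has linear regret for $e^{\Omega(\Lambda)}$
transmissions. Policies that fix their exploration paths in advance can need
$e^{\Omega(D)}$ transmissions. The exponent $\Lambda$ is also tight for
estimating the delay distributions of all paths up to time $D$.
\end{abstract}

\section{Introduction}

A source sends packets to a destination through a network whose link delays
are random and have unknown distributions. It picks a path for each packet and
sees only the total delay of that path. Liu and Zhao~\cite{LZ} showed that the
path of least \emph{mean} delay can be learned with regret polynomial in the
number of links, even under heavy tails. Their policy probes a fixed basis of
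the path set and interpolates the means of all other paths.

Each probe, however, is a sample of a whole distribution, and with independent
links these distributions are tied together as the means are: the logarithm of
the generating function is additive along a path. It is therefore natural to
ask whether a few paths also reveal the delay \emph{distribution} of every
path. In particular, can the source learn which path is most likely to deliver
a packet by a deadline $D$?

\subsection{Online Learning beyond the Mean}

Let $m$ be the number of links, and put
\[\Lambda=D^{2/3}\log^{1/3}m.\]
We give a policy for acyclic networks with regret
$e^{O(\Lambda)}m^{O(1)}\sqrt T\log^4T$ after $T$ packets. Its regret is
logarithmic in $T$ when the best path is unique (Theorem~\ref{thm:regret}).
The bound holds for arbitrary distributions on the nonnegative integers. It is
polynomial in $m$ whenever $D=O(\log m)$, however many paths there are.

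The exponent $\Lambda$ is optimal. For $D\le m\le e^{aD}$ we construct
networks on which every policy has regret $\Omega(T/D)$ up to
$T=e^{\Omega(\Lambda)}$, and on which the coefficient of $\log T$ is at least
$e^{\Omega(\Lambda)}$ (Theorem~\ref{thm:lower}). The exploration paths must
also depend on the data. With a basis chosen in advance, the regret can remain
linear for $e^{\Omega(D)}$ packets on a network with $O(D)$ links
(Theorem~\ref{thm:fixed}).

The exponent comes from balancing two costs. We recover probabilities from
generating functions on a circle $|z|=e^{-\delta}$, which amplifies errors by
$e^{\delta D}$. On this circle the generating function of almost every path
may be too small to measure, so we must first locate the paths where it is
not. We do so by measuring on the real axis and continuing analytically, one
path segment at a time. This costs $m^{O(1/\delta^2)}$, and the two costs
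agree when $\delta^3=(\log m)/D$.

Our bounds count transmissions. We make no claim about running time, and we
have not optimized the constants in the exponents.

\subsection{Applications}

Voice, video and control packets are useless once they are late, and the path
with the least mean delay need not be the one that is most often on time. In a
slotted cognitive radio network, the delay of a link is the number of slots
spent waiting for a free channel. Its distribution is shaped by primary
traffic that the source cannot model. Our results give the worst-case cost of
routing such packets without per-link reports or a parametric model.

\subsection{Related Work}

Routing with end-to-end feedback has been studied mainly for additive
objectives, with adversarial costs~\cite{AK,Maiti} and with stochastic
costs~\cite{DHK,LZ,Talebi,ZM}. Basis interpolation goes back to the
barycentric spanners of Awerbuch and Kleinberg~\cite{AK}.

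On-time arrival is a classical objective when the distributions are
known~\cite{Fan}. Li and Deshpande~\cite{LD} expand a utility of the total
delay in exponentials, whose expectations factor over independent links. We
use the same device. When \emph{individual} link outcomes are observed, Chen
et al.~\cite{Chen} obtain polynomial regret for general monotone rewards, and
Hu et al.~\cite{Hu} treat a mean--standard-deviation objective. Agarwal et
al.~\cite{Agarwal} allow aggregate feedback and nonlinear rewards, for subset
selection among stochastically ordered arms. Work on delay tomography gives
identifiability conditions and transform-based estimators for link
distributions~\cite{CCB,Thoppe}. For the present problem, the only earlier
regret guarantee we know treats each path as a separate arm~\cite{LR} and can
be exponential in $m$.

Several of our tools are borrowed. Complex analysis yields stretched
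exponential sample complexities in trace reconstruction~\cite{DOS,NP} and
population recovery~\cite{PSW}. Lemma~\ref{lem:span} is the standard spanning
property of maximal dissociated sets~\cite{TV}, and Lemma~\ref{lem:two} is a
case of the two-constants theorem. Lemma~\ref{lem:g} adapts \v{S}palek's dual
polynomial for OR~\cite{Spalek}. We pass from estimation to regret by phased
elimination~\cite{AO}. The main new steps are the segmentwise comparison in
Lemma~\ref{lem:class} and the network in Theorem~\ref{thm:lower}.

\section{Problem Statement}

Let $G=(V,E)$ be a directed acyclic graph with $m\ge2$ links, possibly
parallel, and let $\Pc$ be the nonempty set of paths from the source $s$ to
the destination $r$. We identify a path $p$ with its set of links and write
$\vec p\in\{0,1\}^m$ for its incidence vector.

Packet $t$ would be delayed by $W_e(t)\in\{0,1,2,\ldots\}$ on link $e$. These
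variables are independent over both $t$ and $e$, and the unknown distribution
of $W_e(t)$ depends only on $e$. Independence across links is not needed for
learning means, but we use it throughout. A policy $\pi$ selects $p_t\in\Pc$
from past observations and then observes only
$C_t(p_t)=\sum_{e\in p_t}W_e(t)$. We call this a \emph{probe} of $p_t$.

Given an integer $D\ge1$, let $\mu(p)=\Pr(C_t(p)\le D)$ and
$\mu^*=\max_p\mu(p)$. The regret is the expected number of on-time deliveries
lost:
\[\Rc^\pi(T)=\E\Big[\sum_{t=1}^T\big(\mu^*-\mu(p_t)\big)\Big].\]
When the best path is unique, $\Delta$ denotes its lead over the second best.

A \emph{model} $H=(H_e)_{e\in E}$ assigns a probability generating function to
each link. For a set $q$ of links we put $H_q=\prod_{e\in q}H_e$. This
function is positive and nondecreasing on $(0,1]$, and
$|H_q(z)|\le H_q(|z|)\le1$ for $|z|\le1$. The true model is denoted by $F$, so
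that $F_p(z)=\E[z^{C_t(p)}]$.

Logarithms are natural. The letter $K$ stands for $e^{A\Lambda}m^A$, where $A$
is an absolute constant that may change from one occurrence to the next.

\section{Adaptive Deadline Routing Algorithm}

We first estimate the delay distributions of a set of candidate paths. We then
build a routing policy on this procedure.

\subsection{Estimating Delay Distributions}

Generating functions take complex values, so we need to interpolate with
integer exponents.

\begin{definition}
A set $\Bc\subseteq\Sc$ is an \emph{integer spanner} of $\Sc\subseteq\Pc$ if
$|\Bc|\le b:=4m^2$ and every $p\in\Sc$ can be written as
$\vec p=\sum_{q\in\Bc}a_q\vec q$ with $a_q\in\{-1,0,1\}$.
\end{definition}

For any model $H$ with $H_q(z)\ne0$ for all $q\in\Bc$, such a representation
gives
\begin{equation}\label{eq:interp}
H_p(z)=\prod_{q\in\Bc}H_q(z)^{a_q}.
\end{equation}

\begin{lemma}\label{lem:span}
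Every nonempty $\Sc\subseteq\Pc$ has an integer spanner.
\end{lemma}
\begin{IEEEproof}
Let $\Bc\subseteq\Sc$ be maximal subject to all its subsets having distinct
vector sums. With $k=|\Bc|$ we have $2^k\le(k+1)^m$, so
$k\le m\log_2(k+1)\le2m\sqrt k$ and $k\le b$. If $p\in\Sc\setminus\Bc$, two
distinct subsets of $\Bc\cup\{p\}$ have equal sums. Exactly one of them
contains $p$, and solving for $\vec p$ gives the representation.
\end{IEEEproof}

Fix the radius
\[\rho=e^{-\delta},\qquad\delta=\min\{1,(\log(2m)/D)^{1/3}\}.\]
Both $\delta D$ and $\delta^{-2}\log(2m)$ are $O(\Lambda+\log m)$. Hence $D$,
$1/\delta$, $e^{\delta D}$ and $(2m)^{1/\delta^2}$ are all at most $K$.

\begin{lemma}\label{lem:two}
Let $f$ be analytic with $|f|\le1$ in the unit disc. If $|f|\le\xi<1$ on
$[\rho,1)$, then $|f(z)|\le\xi^{\delta^2/64}$ for $|z|=\rho$.
\end{lemma}
\begin{IEEEproof}
The interval $I=[\rho,\sqrt\rho]$ has length $|I|\ge\delta/6$. The function
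\[\psi(z)=\frac1{|I|}\int_I\log\Big|\frac{1-tz}{z-t}\Big|\,dt\]
is continuous on the closed disc, harmonic in the open disc off $I$, and zero
on the unit circle. For $x,t\in I$ we have $1-tx\le2\delta$, and the average
of $-\log|x-t|$ over $t\in I$ is at most $\log(2e/|I|)$. Thus
$\psi\le\log(24e)<4.2$ on $I$. The maximum principle for subharmonic functions
now gives $\log|f|\le(\psi/4.2)\log\xi$ in the disc. For $|z|=\rho$ and
$t\in I$,
\[\log\Big|\frac{1-tz}{z-t}\Big|
\ge\frac12\Big(1-\Big|\frac{z-t}{1-tz}\Big|^2\Big)
=\frac{(1-t^2)(1-\rho^2)}{2|1-tz|^2}
\ge\frac{(1-e^{-\delta})(1-e^{-2\delta})}8\ge\frac{\delta^2}{15}.\]
So $\psi(z)/4.2\ge\delta^2/64$.
\end{IEEEproof}

The procedure takes a candidate set $\Ac\subseteq\Pc$, numbers
$0<\epsilon\le\nu\le1$, and a failure probability $\alpha\le1/2$. Here
$\epsilon$ is the target accuracy, and paths with $\mu(p)<\nu$ may be ignored.
We set
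\begin{gather*}
\tau=\frac{\epsilon\rho^D}{8D},\qquad L=\log\frac1\tau,\qquad
\lambda=\log(2m)+\frac{\delta^2L}{1000},\qquad
\gamma=\tfrac12e^{-320\lambda/\delta^2},\\
\beta=\tfrac14\nu\rho^De^{-3\lambda},\qquad
\kappa=e^{-1}2^{-L/\lambda-1},\qquad\eta=\frac{\kappa\tau}{8b}.
\end{gather*}
Note that $e^\lambda\ge4$, $e^\gamma<2$, $L/\lambda\le1000/\delta^2$ and
$e^L\le K/\epsilon$. Let $M=\lceil L/\delta\rceil>D$, and let $Z$ consist of
the $M$-th roots of unity multiplied by $\rho$.

The procedure is shown in Fig.~\ref{fig:alg}. Its first stage works on the
real axis and produces a set $\Mc$ of plausible models and a set
$\Ac'\subseteq\Ac$. Its second stage groups the paths of $\Ac'$ as follows.

\begin{definition}\label{def:class}
Fix $z\in Z$. A pair $(u,v)$ of vertices is \emph{active} if
$|\tilde H_q(z)|\ge e^{-\lambda}$ for some $\tilde H\in\Mc$ and some path $q$
from $u$ to $v$, the empty path being allowed when $u=v$. For each active pair
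fix one such $\tilde H$, called its \emph{reference model}. A path $q$ from
$u$ to $v$ then has \emph{score} $-\log|\tilde H_q(z)|$, and it is
\emph{admissible} if its score is at most $3\lambda$.

A \emph{class at $z$} is specified by a set $E_0$ of at most $L/\lambda$ links
and an integer $h\ge0$. It consists of the paths $p\in\Ac'$ containing $E_0$
for which the $|E_0|+1$ segments left by deleting $E_0$ are all admissible and
have total score in $[h,h+1)$.
\end{definition}

Since $G$ is acyclic, all members of a class traverse $E_0$ in the same order,
and their corresponding segments have the same endpoints. There are at most
$M(m+1)^{L/\lambda}(3L+3\lambda+1)\le K\log^2(2/\epsilon)$ nonempty classes in
total.

\begin{figure}[t]
\centering
\fbox{\parbox{6.2in}{
\centerline{\underline{\bf Delay Distribution Estimation}}
\begin{itemize}
\item Inputs: $\Ac,\epsilon,\nu,\alpha$. The sample sizes $J_1,J_2$ are given
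in the proof of Theorem~\ref{thm:est}. Every sample mean uses fresh probes.
\item Stage 1. Start with $\Sc=\Pc$. While $\Sc\ne\emptyset$, run the
following round.
\begin{enumerate}
\item[1.] Probe each $q$ in an integer spanner $\Bc$ of $\Sc$ exactly $J_1$
times. Let $\hat F_q(x)$ be the sample mean of $x^{C(q)}$.
\item[2.] Let $x^*$ be the least $x\in[\rho,1]$ with $\hat F_q(x)\ge\beta/100$
for all $q\in\Bc$. For $p\in\Sc$ with $\vec p=\sum a_q\vec q$, put
$y_p=\prod\hat F_q^{a_q}$ on $[x^*,1]$.
\item[3.] If $x^*=\rho$, end the stage. Otherwise delete from $\Sc$ every $p$
with $y_p(x^*)<\beta/2$.
\end{enumerate}
Let $\Mc$ be the set of models $H$ such that $|\log(H_p/y_p)|\le\gamma$ on
$[\rho,1]$ for $p\in\Sc$, and $H_p(\rho)<\beta$ for $p\in\Pc\setminus\Sc$. Let
$\Ac'=\{p\in\Ac\cap\Sc:y_p(\rho)\ge\nu\rho^D/2\}$.
\item Stage 2. For each $z\in Z$ and each nonempty class at $z$, probe every
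$q$ in an integer spanner of the class $J_2$ times, and compute the sample
mean of $z^{C(q)}$. Choose $\hat H\in\Mc$ for which each of these sample means
is within $\eta$ of $\hat H_q(z)$.
\item Output: for $0\le j\le D$, let $\hat f_p(j)$ be the coefficient of $z^j$
in $\hat H_p$ if $p\in\Ac'$, and $0$ if $p\in\Ac\setminus\Ac'$. If Stage 1 has
not ended after $\lfloor m\log(200/\beta)\rfloor+1$ rounds, or if $\hat H$
does not exist, stop and output zeros.
\end{itemize}}}
\caption{The two-stage estimation procedure.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:est}
Stage 1 uses at most $K(\nu\epsilon)^{-1}\log(1/\alpha)$ probes. Stage 2 uses
at most $K\epsilon^{-2}\log^3(2/\epsilon)\log(1/\alpha)$ probes, all on paths
of $\Ac$. Suppose that either $\nu=\epsilon$ or $\mu(p)\ge\nu$ for all
$p\in\Ac$. Then, with probability at least $1-\alpha$,
\[\sum_{j=0}^D\big|\hat f_p(j)-\Pr(C_t(p)=j)\big|\le\epsilon
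\qquad\text{for all }p\in\Ac.\]
\end{theorem}

The proof uses one lemma for each stage. Put $\xi=\gamma/(3b)$, and call an
estimate $\hat F_q$ from Stage 1 \emph{accurate} if
$|\hat F_q-F_q|\le\xi(F_q+\beta/100)$ on $[\rho,1]$.

\begin{lemma}\label{lem:stage1}
If all its estimates are accurate, Stage 1 ends within the allowed number of
rounds and $F\in\Mc$.
\end{lemma}
\begin{IEEEproof}
On $[x^*,1]$ we have $|\hat F_q-F_q|\le\xi(F_q+\hat F_q)$, and hence
$|\log(\hat F_q/F_q)|\le3\xi$. By~\eqref{eq:interp},
$|\log(y_p/F_p)|\le\gamma$ there for every $p\in\Sc$. A deleted path therefore
has $F_p(\rho)\le F_p(x^*)<\beta$, and a path that survives a deletion step
has $F_p(x^*)\ge\beta/4$. Thus $F\in\Mc$ once the stage ends.

To count rounds, let $x_i$ be the value of $x^*$ in round $i$, let $x_0=1$,
and define
\[\Phi(x)=\sum_{e\in E}\min\{-\log F_e(x),\ \log(200/\beta)\}.\]
Suppose $x_i>\rho$. Some $q$ in the spanner of round $i$ then has
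$\hat F_q(x_i)=\beta/100$, so
\[\beta/200\le F_q(x_i)\le\beta/50,\qquad F_q(x_{i-1})\ge\beta/4.\]
It follows that $x_i<x_{i-1}$, so no term of $\Phi$ decreases from $x_{i-1}$
to $x_i$. The terms of the links in $q$ are not truncated at either point, and
their sum grows by at least $\log(50/4)>1$. Since
$0\le\Phi\le m\log(200/\beta)$, at most $m\log(200/\beta)$ rounds have
$x_i>\rho$.
\end{IEEEproof}

The next lemma says that if a path matters at $z$, then it lies in a class
whose members are all nearly as easy to measure at $z$.

\begin{lemma}\label{lem:class}
Let $H\in\Mc$, $p\in\Ac'$ and $z\in Z$ satisfy $|H_p(z)|\ge\tau$. Then $p$
belongs to a class at $z$ in which every member $p''$ has
$|H_{p''}(z)|\ge\kappa|H_p(z)|$.
\end{lemma}
\begin{IEEEproof}
The weights $-\log|H_e(z)|$ are nonnegative and sum to at most $L$ along $p$.
Walk along $p$ while accumulating weight. Whenever a link takes the running
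total above $\lambda$, put that link in $E_0$ and reset the total to zero.
Then $|E_0|\le L/\lambda$, and each remaining segment $q^*$ satisfies
$|H_{q^*}(z)|\ge e^{-\lambda}$.

Fix one such segment. Its endpoints form an active pair. Let $\tilde H$ be
their reference model, and let $q$ be any admissible path between them.
Replacing $q^*$ by $q$ in $p$ gives a walk $p'$, which belongs to $\Pc$
because $G$ is acyclic. Since $p\in\Ac'$ and $\tilde H\in\Mc$,
\[\tilde H_{p'}(\rho)\ge\tilde H_p(\rho)\,|\tilde H_q(z)|
\ge\tfrac14\nu\rho^De^{-3\lambda}=\beta.\]
By the definition of $\Mc$, this forces $p'\in\Sc$. Now consider
\[f=H_q\tilde H_{q^*}-\tilde H_qH_{q^*}.\]
On $[\rho,1]$ both products lie in $(0,1]$, and their ratio is
$(H_{p'}/\tilde H_{p'})(\tilde H_p/H_p)\in[e^{-4\gamma},e^{4\gamma}]$. Hence
$|f|\le4\gamma$ there. Lemma~\ref{lem:two}, applied to $f/2$, yields
\[|f(z)|\le2(2\gamma)^{\delta^2/64}=2e^{-5\lambda}\le\tfrac12e^{-4\lambda}
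\le\tfrac12|\tilde H_q(z)H_{q^*}(z)|.\]
Therefore
\begin{equation}\label{eq:ratio}
|H_q(z)\tilde H_{q^*}(z)|\ge\tfrac12|\tilde H_q(z)H_{q^*}(z)|.
\end{equation}

By the choice of $\tilde H$, we may take $q$ with
$|\tilde H_q(z)|\ge e^{-\lambda}$. Then~\eqref{eq:ratio} gives
$|\tilde H_{q^*}(z)|\ge e^{-2\lambda}/2\ge e^{-3\lambda}$. So every segment of
$p$ is admissible, and $p$ lies in a class specified by $E_0$. For another
member $p''$, apply~\eqref{eq:ratio} to each pair of corresponding segments
and multiply. The total scores differ by less than $1$, so
$|H_{p''}(z)|\ge2^{-|E_0|-1}e^{-1}|H_p(z)|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:est}]
\emph{Sample sizes.} Stage 1 forms at most $Q_1=b(m\log(200/\beta)+1)$
estimates. For one of them, choose at most $402/(\xi\beta)$ points of
$[\rho,1]$, including the endpoints, such that $F_q$ rises by at most
$\xi\beta/400$ between neighbors. The variable $x^{C(q)}$ lies in $[0,1]$ and
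has variance at most $F_q(x)$. By Bernstein's inequality, the error at a
chosen point exceeds $\xi(F_q(x)+\beta/100)/2$ with probability at most
$2\exp(-J_1\xi^2\beta/1000)$. If this happens at none of the points,
monotonicity of $F_q$ and $\hat F_q$ shows that $\hat F_q$ is accurate. Take
\[J_1=\Big\lceil\frac{1000}{\xi^2\beta}
\log\frac{2000Q_1}{\xi\beta\alpha}\Big\rceil.\]
All Stage 1 estimates are then accurate with probability at least
$1-\alpha/2$. Since $\xi^{-2}\le K\epsilon^{-0.64}$,
$\beta^{-1}\le K\nu^{-1}\epsilon^{-0.003}$ and $\nu\ge\epsilon$, we have
$Q_1J_1\le K(\nu\epsilon)^{-1}\log(1/\alpha)$.

Stage 2 forms at most $Q_2=bM(m+1)^{L/\lambda}(3L+3\lambda+1)$ sample means.
Take $J_2=\lceil4\eta^{-2}\log(8Q_2/\alpha)\rceil$. By Hoeffding's inequality
for the real and imaginary parts, all of them are within $\eta$ of their
expectations with probability at least $1-\alpha/2$. The bound on $Q_2J_2$
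follows from $Q_2\le K\log^2(2/\epsilon)$ and $\eta^{-1}\le K/\epsilon$.

\emph{Accuracy on $Z$.} Assume that both of these events occur. Then $F\in\Mc$
by Lemma~\ref{lem:stage1}, and $F$ is a valid choice of $\hat H$, so $\hat H$
exists. We claim that
\begin{equation}\label{eq:circle}
|\hat H_p(z)-F_p(z)|\le2\tau\qquad(p\in\Ac',\ z\in Z).
\end{equation}
This is clear if both values have modulus below $\tau$. Otherwise write
$\{H,H'\}=\{F,\hat H\}$ with $|H_p(z)|\ge\tau$, and let $\Bc$ be the probed
spanner of the class given by Lemma~\ref{lem:class}. For $q\in\Bc$ we have
$|H'_q(z)-H_q(z)|\le2\eta$. So $H'_q(z)/H_q(z)$ is within
\[\theta:=\frac{2\eta}{\kappa|H_p(z)|}\le\frac1{4b}\]
of $1$, and its reciprocal is within $2\theta$ of $1$. By~\eqref{eq:interp},
\[|H'_p(z)-H_p(z)|\le\big((1+2\theta)^b-1\big)|H_p(z)|
\le4b\theta|H_p(z)|=\tau.\]

\emph{Coefficients.} For a generating function $f(z)=\sum_jf_jz^j$ and
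$0\le j\le D<M$,
\[\frac1M\sum_{z\in Z}f(z)z^{-j}=\sum_{i\ge0}f_{j+iM}\,\rho^{iM}
\in[f_j,\ f_j+\tau],\]
because $\rho^M\le\tau$. By~\eqref{eq:circle}, each $\hat f_p(j)$ with
$p\in\Ac'$ has error at most $2\tau\rho^{-D}+\tau\le3\epsilon/(8D)$. The $D+1$
errors sum to at most $\epsilon$.

Finally, $p\in\Ac\setminus\Ac'$ has $F_p(\rho)<\nu\rho^D$, so
$\mu(p)\le\rho^{-D}F_p(\rho)<\nu$. Under the hypothesis, such a path exists
only if $\nu=\epsilon$. The zero estimate then has error $\mu(p)<\epsilon$.
\end{IEEEproof}

\subsection{The Routing Policy}

The policy $\pi^*$ runs in epochs of lengths $T_i=2^{2^i}$, $i\ge0$, and
starts afresh in each. Epoch $i$ is divided into phases $j=1,2,\ldots$, with
$\epsilon_j=2^{-j}$, $\Ac_1=\Pc$ and $\nu_1=\epsilon_1$.

Phase $j$ runs the procedure with inputs $(\Ac_j,\epsilon_j,\nu_j,T_i^{-2})$.
If necessary, it then repeats a path of $\Ac_j$ until the phase has used $4^j$
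packets. With $\hat\mu_j(p)=\sum_{l\le D}\hat f_p(l)$ and
$\hat\mu_j^*=\max_{p\in\Ac_j}\hat\mu_j(p)$, it sets
\[\Ac_{j+1}=\{p\in\Ac_j:\hat\mu_j(p)\ge\hat\mu^*_j-2\epsilon_j\},\qquad
\nu_{j+1}=\max\{\epsilon_{j+1},\ \hat\mu_j^*-3\epsilon_j\}.\]
If a single path remains, that path is used for the rest of the epoch. The
policy needs to know only $G$ and $D$.

\begin{theorem}\label{thm:regret}
For every acyclic network, every model and every $T\ge2$,
\[\Rc^{\pi^*}(T)\le K\sqrt T\log^4T.\]
If the best path is unique, then also
$\Rc^{\pi^*}(T)\le K\Delta^{-1}\log^3(2/\Delta)\log T$.
\end{theorem}
\begin{IEEEproof}
Fix epoch $i$, and say that a phase succeeds if its estimates meet the
accuracy of Theorem~\ref{thm:est}. If phases $1,\ldots,j$ succeed, then no
best path has been removed and $|\hat\mu_j^*-\mu^*|\le\epsilon_j$. Also, every
$p\in\Ac_{j+1}$ has $\mu(p)\ge\hat\mu_j^*-3\epsilon_j$. So the hypothesis of
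Theorem~\ref{thm:est} holds in phase $j+1$, and
\[\mu^*-\mu(p)\le8\epsilon_{j+1}\quad(p\in\Ac_{j+1}),\qquad
\mu^*\le9\nu_{j+1}.\]
The same statements hold trivially in phase 1. The epoch has at most $T_i$
phases, so some phase fails with probability at most $1/T_i$. This contributes
at most $1$ to the regret.

Suppose no phase fails. In phase $j$, a Stage 1 probe costs at most
$\mu^*\le9\nu_j$, and every other packet costs at most $8\epsilon_j$. By
Theorem~\ref{thm:est}, the phase costs at most $Kj^32^j\log T_i$. A phase
begun by time $T$ has $4^{j-1}\le T$. If the best path is unique, it is the
only survivor once $4\epsilon_j<\Delta$, so every phase has $2^j\le8/\Delta$.
Sum over $j$ in either case, and use $\sum_i\log T_i\le4\log T$ for the epochs
begun by time $T$.
\end{IEEEproof}

\section{Lower Bounds}

Both constructions use a \emph{chain} of $N$ bundles of parallel links in
series, followed by one \emph{common link}. A \emph{bypass} link joins $s$
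directly to $r$. Its delay is either $0$ or $D+1$.

\subsection{Arbitrary Policies}

\begin{theorem}\label{thm:lower}
There are absolute constants $a>0$ and $D_0$ with the following property. For
$D\ge D_0$ and $D\le m\le e^{aD}$, there is an acyclic network with at most
$m$ links and a finite family of models on it. Each model has bounded delays,
a unique best path and $\Delta\ge a/D$. Moreover:
\begin{enumerate}
\item[(i)] For every policy $\pi$ and every $T\le e^{a\Lambda}$, some model in
the family has $\Rc^\pi(T)\ge aT/D$.
\item[(ii)] If $\Rc^\pi(T)=o(T^c)$ for every $c>0$ and every model in the
family, then some model in the family has
$\liminf_{T\to\infty}\Rc^\pi(T)/\log T\ge e^{a\Lambda}$.
\end{enumerate}
\end{theorem}

In this range $\log m$ and $\log(1/\Delta)$ are $O(\Lambda)$.
Theorem~\ref{thm:regret} therefore gives regret $e^{O(\Lambda)}\log T$ on
these models, and the exponents match up to a constant factor.

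We will hide one chain path whose delay has a biased parity. The other links
must erase this bias while adding little delay, which the next lemma makes
possible.

\begin{lemma}\label{lem:g}
For every integer $\ell\ge2$ there is a probability generating function $g$ of
degree $9\ell^2$ and mean below $7$ such that $g(-1)=0$ and
$|g(-e^{it})|\le e^{-\ell}$ for $|t|\le1/(70\ell)$.
\end{lemma}
\begin{IEEEproof}
Let $Y=\{0,1,2\}\cup\{3,6,\ldots,3\ell\}$ and
\[\omega(y)=\prod_{y'\in Y\setminus\{y\}}|y^2-y'^2|^{-1},\qquad
g(z)=\frac{\sum_{y\in Y}\omega(y)z^{y^2}}{\sum_{y\in Y}\omega(y)}.\]
The divided difference on the $\ell+3$ nodes $y^2$ annihilates polynomials of
degree at most $\ell+1$. Its weights are $\pm\omega(y)$ with alternating
signs, and consecutive nodes have opposite parities. Hence
$\sum_y(-1)^{y^2}\omega(y)y^{2j}=0$ for $0\le j<\ell$, and $g(-e^{it})$
vanishes to order at least $\ell$ at $t=0$. Taylor's theorem gives
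\[|g(-e^{it})|\le(9\ell^2|t|)^\ell/\ell!\le(9e\ell|t|)^\ell,\]
and the stated bound follows from $9e^2<70$.

For $1\le j\le\ell$, evaluating the products gives
\[\frac{\omega(3j)}{\omega(0)}=\frac{\ell!^2}{(\ell+j)!(\ell-j)!}\cdot
\frac8{(9j^2-1)(9j^2-4)}\le\frac1{5j^4}.\]
The mean is thus at most $4+\sum_{j\ge1}9/(5j^2)<7$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
\emph{The network.} Let $k=\lfloor m^{1/4}\rfloor$, and let $\ell$ be the
largest integer with $1228\,\ell^3\lceil\log k\rceil\le D$. For small $a$ and
large $D_0$ we have $\ell\ge2$. Put
\[N=\ell^2,\qquad w=2\ell\lceil\log k\rceil,\qquad\Gamma=w\ell.\]
The chain has $N$ bundles of $k$ links, so the network has
$Nk+2\le m^{11/12}+2\le m$ links. It has $n=k^N$ chain paths. Here
$\log n\ge c_0\Lambda$ for an absolute constant $c_0>0$, and
$e^{-\Gamma}\le n^{-2}$. We take $D_0$ large enough that $n\ge D^4$.

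\emph{The null model $F^0$.} Let $g$ be as in Lemma~\ref{lem:g}, and let
$U(z)=(300\ell)^{-1}\sum_{j=0}^{300\ell-1}z^{2j}$. Every bundle link has
generating function $g^w$. The common link has generating function $U^\Gamma$,
apart from a deterministic shift chosen below. Without the shift, each chain
path has generating function
\[P(z)=U(z)^\Gamma g(z)^{wN}=\sum_jP_jz^j.\]
Its mean is at most $300\ell\Gamma+7wN=307w\ell^2\le D/2$, so
$\sum_{j\le D}P_j\ge1/2$. Some $j\le D$ thus has $P_j\ge1/(4D)$. Comparing
consecutive alternating partial sums, we find $j_0\in\{0,\ldots,D\}$ and
$\sigma\in\{\pm1\}$ with
\begin{equation}\label{eq:alt}
\sigma\sum_{j\le j_0}(-1)^jP_j\ge\frac1{8D}.
\end{equation}
The shift is $D-j_0$. We omit it from the generating functions below. Each
chain path is on time with probability $\mu_0=\sum_{j\le j_0}P_j$.

\emph{The alternatives $F^p$.} For each chain path $p$, change the generating
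function of its $i$-th bundle link to
\[g(z)^w+\sigma_i(1-1/N)\,g(-z)^w,\]
where $\sigma_1=\sigma$ and $\sigma_i=1$ for $i>1$. The coefficients sum to
$1$ because $g(-1)=0$, and each is at least $1/N$ times the corresponding
coefficient of $g^w$. Put $\vartheta=(1-1/N)^N\ge1/4$. We claim that the
polynomials
\begin{equation}\label{eq:hide}
F^p_q(z)-P(z)\quad(q\ne p\text{ a chain path}),\qquad
F^p_p(z)-P(z)-\sigma\vartheta P(-z)
\end{equation}
have modulus at most $(N+2)e^{-\Gamma}$ at every $z=e^{it}$. All link factors
have modulus at most $1$, and there are three cases modulo $2\pi$.
\begin{itemize}
\item If $|t|\le1/(70\ell)$, then $|g(-z)^w|\le e^{-\Gamma}$. Each changed
factor is within $e^{-\Gamma}$ of $g(z)^w$, and $|P(-z)|\le e^{-\Gamma}$.
\item If $|t-\pi|\le1/(70\ell)$, then $|g(z)^w|\le e^{-\Gamma}$. This factor
occurs in $P(z)$, and in $F^p_q(z)$ for $q\ne p$. Also, since $U$ is even,
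$F^p_p(z)$ is within $Ne^{-\Gamma}$ of $\sigma\vartheta P(-z)$.
\item Otherwise $|\sin t|\ge1/(110\ell)$, so
$|U(z)|\le1/(300\ell|\sin t|)<1/e$. Every term in~\eqref{eq:hide} contains the
factor $U(z)^\Gamma$.
\end{itemize}
This proves the claim. The polynomials have degree at most
$600\ell\Gamma+9\ell^2wN<D^2$. By Parseval's identity and the Cauchy--Schwarz
inequality, the coefficients of each have $\ell_1$ norm at most
\[D(N+2)e^{-\Gamma}\le\zeta:=D^2/n^2\le1/(128D).\]

By~\eqref{eq:alt}, the model $F^p$ therefore has
$\mu(p)\ge\mu_0+1/(32D)-\zeta$, and $\mu(q)\le\mu_0+\zeta$ for the other chain
paths. In every model, let the bypass be on time with probability
$\mu_0+1/(64D)$. This is at most $1$ by the bound on $\mu(p)$. Under $F^0$ the
bypass is best by $1/(64D)$. Under $F^p$ the path $p$ is best by at least
$1/(128D)$.

\emph{Information.} Let $\mathrm{KL}(q,p)$ be the divergence of the delay of
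$q$ under $F^0$ from its delay under $F^p$. It is zero for the bypass. For a
chain path the likelihood ratio is at most $N^N$, so
$\mathrm{KL}(p,p)\le N\log N\le D$. For $v<u\le N^Nv$ we have
\[u\log(u/v)=(u-v)\log(u/v)+v\log(u/v)\le(1+N\log N)(u-v).\]
Hence $\mathrm{KL}(q,p)\le D\zeta$ for $q\ne p$, and
$\sum_p\mathrm{KL}(q,p)\le D+nD\zeta\le2D$ for every chain path $q$.

Let $X$ count how many of the first $T$ packets use the chain, and let
$\mathbb P^0,\mathbb P^p$ be the laws of the history up to time $T$. The chain
rule for divergence~\cite[Lemma 15.1]{LS}, averaged over $p$, gives a path $p$
with
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P^0\|\mathbb P^p)\le2D\,\E^0[X]/n.
\end{equation}
The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{LS} states that
$\mathbb P^0(B)+\mathbb P^p(B^c)\ge\frac12
\exp(-\mathrm{KL}(\mathbb P^0\|\mathbb P^p))$ for every event $B$. Take
$B=\{X\ge T/2\}$. The regrets under the two models then satisfy
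\[\Rc_0(T)+\Rc_p(T)\ge\frac T{512D}\exp\big(-2D\,\E^0[X]/n\big).\]
For $T\le n/(2D)$ the right side is at least $T/(512eD)$, which gives (i). For
(ii), note that $\E^0[X]=64D\,\Rc_0(T)$ and take logarithms. Since the family
is finite, we obtain
$\liminf\Rc_0(T)/\log T\ge n/(128D^2)\ge e^{a\Lambda}$ for small $a$ and large
$D_0$.
\end{IEEEproof}

\subsection{Fixed Exploration Paths}

Say that a policy has a \emph{fixed design} if, before any observation, it
chooses sets $\Bc_1,\Bc_2,\ldots$ of at most $m$ paths each, possibly at
random, and it uses the observation at time $t$ only when $p_t\in\Bc_t$. A
policy that learns from one basis, as in~\cite{LZ}, has a fixed design however
it processes its samples.

\begin{theorem}\label{thm:fixed}
For every $D\ge1$ there is an acyclic network with $m=4D+4$ links on which the
following holds. For every fixed-design policy $\pi$ and every
$T\le(16/9)^D/(2m)$, some model with bounded delays has
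$\Rc^\pi(T)\ge T/(16\sqrt D)$.
\end{theorem}
\begin{IEEEproof}
Use $N=2D+1$ bundles of two links, and a bypass that is on time with
probability $1/2$. A model is specified by a chain path $p$ and a sign
$\sigma$. Bundle links on $p$ have delay $0$. The other bundle links have
delay $0$ or $1$ with equal probability. The common link has generating
function
\[2^{-N}\big((1+z)^N+\sigma(-1)^D(1-z)^N\big).\]
Since $\sum_{j\le D}(-1)^j\binom Nj=(-1)^D\binom{2D}D$, we have
$\mu(p)=1/2+\sigma c$ with $c=2^{-N}\binom{2D}D\ge1/(4\sqrt D)$. No chain path
does better than $p$. So the bypass costs $c$ per packet when $\sigma=1$, and
every chain path costs at least $c$ when $\sigma=-1$.

Suppose a chain path differs from $p$ in $j$ bundles. Its generating functions
for the two signs differ by $\pm2^{1-N-j}(1-z^2)^j(1-z)^{N-j}$, so the total
variation distance is at most $2^{-j}$. For uniformly random $p$, this bound
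has mean $(3/4)^N$.

Run the policy under both signs with the same internal randomness, and couple
the observations it uses maximally. A union bound over $t$ and over the paths
of $\Bc_t$ shows that, for some $p$, the two runs select the same paths with
probability at least $1-mT(3/4)^N\ge1/2$. On this event their costs sum to at
least $cT$. One of the two models thus has regret at least $cT/4$.
\end{IEEEproof}

\section{Generalization to Other Rewards and to Delay Tomography}

Theorem~\ref{thm:est} estimates the whole distribution up to time $D$, so it
also covers soft deadlines. For the estimation problem itself, the lower bound
holds at constant accuracy.

\begin{theorem}
(i) Theorem~\ref{thm:regret} holds when the reward of a packet is
$\varphi(C_t(p))$, for any known $\varphi$ with values in $[0,1]$ that
vanishes beyond $D$.

(ii) Let $D$ and $m$ be as in Theorem~\ref{thm:lower}. Consider estimating
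$(\Pr(C_t(p)=j))_{j\le D}$ for all paths simultaneously, to $\ell_1$ error
$1/20$ and with probability $0.9$. In the worst case over acyclic networks
with at most $m$ links, this takes $e^{\Theta(\Lambda)}$ probes.
\end{theorem}
\begin{IEEEproof}
For (i), run $\pi^*$ with the estimates $\sum_j\varphi(j)\hat f_p(j)$, whose
errors are at most the $\ell_1$ errors. The expected reward of $p$ is at most
$\Pr(C_t(p)\le D)$. The hypothesis of Theorem~\ref{thm:est} therefore holds in
each phase as before, and the rest of the proof is unchanged.

The upper bound in (ii) is Theorem~\ref{thm:est} with $\Ac=\Pc$,
$\nu=\epsilon=1/20$ and $\alpha=0.1$. For the lower bound, use the models of
Theorem~\ref{thm:lower} without the shift. By~\eqref{eq:hide}, the
distributions of $p$ under $F^0$ and $F^p$ are at $\ell_1$ distance at least
$\vartheta/2-\zeta>1/10$ on $\{0,\ldots,D\}$. An estimator using $T$ probes
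thus distinguishes $F^0$ from each $F^p$ with both error probabilities at most
$0.1$. By~\eqref{eq:kl} and the Bretagnolle--Huber inequality,
$0.2\ge\frac12e^{-2DT/n}$, so $T\ge n/(3D)$.
\end{IEEEproof}

\section{Conclusion}

Shared links make delay distributions learnable from end-to-end observations
without any tail condition. The worst-case price is
$\exp(\Theta(D^{2/3}\log^{1/3}m))$ for $D\le m\le e^{aD}$, and a basis fixed
in advance cannot attain it. Our upper bound exchanges path segments and so
relies on acyclicity. Whether it holds for simple paths in graphs with cycles
remains open.

\end{document}
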